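# A Square Law for Eigenvalue Shrinkage under Arbitrary Gaussian Covariance Structures

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthogonal complement shrinkage leaves the leading sample eigenvalues untouched and shrinks the rest linearly. We ask how far this approach can be improved, for centered Gaussian data under squared Frobenius loss. For every covariance matrix, dimension and sample size, we show that the relative risk reduction of any eigenvalue shrinkage is at most a universal constant times an explicit share $\theta$ of the trace. We then construct correlation matrices for which almost all of the risk can be removed, while orthogonal complement shrinkage removes almost none, however it is tuned. If the shrunken block may lie anywhere in the spectrum, suitable parameters always achieve a constant times the *square* of the oracle's risk reduction. The square cannot be improved with any fixed number of blocks. A data-driven version achieves the same guarantee up to a remainder governed by the largest eigenvalue.

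## 1 Introduction

In high dimensions, the eigenvalues of the sample covariance matrix $S$ are too dispersed. Ledoit and Wolf [2] correct this by shrinking them linearly towards their mean. Bartz and Müller [1] showed that the optimal strength of this correction vanishes when the population eigenvalues have diverging dispersion. Their remedy, orthogonal complement shrinkage (*oc-shrinkage*), exempts the leading eigendirections. Two questions remain: for which covariance structures can any shrinkage help, and does oc-shrinkage help whenever something does?

Optimal nonlinear shrinkage is understood asymptotically for bounded spectra [3, 4] and for finitely many spikes [5, 6]. Those results do not cover growing numbers of eigenvalues on diverging scales. Wahl [7] gives non-asymptotic lower bounds for eigenprojections under arbitrary spectra. Bounds of that kind locate a risk up to a constant factor, so they cannot tell a 1% improvement over $S$ from a 50% improvement. To our knowledge, the spectra that permit a non-vanishing improvement have not been characterized before.

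We make three contributions, all for Gaussian data and squared Frobenius loss. First, we bound the improvement itself, without restricting the spectrum or the ratio of dimension to sample size. Second, we give examples within assumptions A1′–A6 of [1] on which oc-shrinkage obtains an arbitrarily small part of the available improvement. Third, we show that one freely placed block restores a universal guarantee, and we find its sharp exponent. All proofs are in the supplemental material.

## 2 Overview of eigenvalue shrinkage

Let $x_1,\dots,x_n$ be i.i.d. $N(0,\Sigma)$ in $\mathbb R^p$ and $S=n^{-1}\sum_t x_tx_t^\top$. The eigenvalues of $\Sigma$ are $\gamma_1\ge\dots\ge\gamma_p>0$. We put $\sigma_j=\sqrt{\gamma_j}$ and $\tau=\operatorname{tr}\Sigma$. The norm $\|\cdot\|$ is the Frobenius norm, and $c,C$ denote positive universal constants. The risk of $S$ is

$$R_0=\mathbb E\|S-\Sigma\|^2=\frac{\tau^2+\operatorname{tr}\Sigma^2}{n}\in\Big[\frac{\tau^2}{n},\frac{2\tau^2}{n}\Big].$$

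As in [2], we measure an estimator by its relative improvement in average loss,

$$\mathrm{PRIAL}(\hat\Sigma)=1-\mathbb E\|\hat\Sigma-\Sigma\|^2/R_0 .$$

Let $S$ have eigenvalues $l_1\ge\dots\ge l_p$ and orthonormal eigenvectors $u_i$ (any measurable choice). Put $d_i=u_i^\top\Sigma u_i$ and $h_i=l_i-d_i$. The estimator $\hat\Sigma=\sum_i(l_i-f_i)u_iu_i^\top$ has the *gain*

$$\|S-\Sigma\|^2-\|\hat\Sigma-\Sigma\|^2=2\langle f,h\rangle-|f|^2. \tag{1}$$

The best choice, $f=h$, is the nonlinear oracle of [3]. Its PRIAL is $P^{or}=\mathbb E|h|^2/R_0$.

Oc-shrinkage has $f_i=(\lambda l_i-\mu)1\{i>r\}$, with $\mu$ equal to $\lambda$ times the mean of the shrunken eigenvalues. We define **block shrinkage** by

$$f_i=(\lambda l_i-\mu)\,1\{l_i\in I\},\qquad I\text{ an interval},\quad \lambda\in[0,1],\quad\mu\ge0. \tag{2}$$

Its target is free, and it can exempt small eigenvalues as well as large ones.

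## 3 A ceiling for arbitrary covariance structures

**Definition** (unresolved share). A set $\{r,\dots,s\}$ of consecutive indices is *unresolved* if

$$n(\sigma_r-\sigma_s)^2\le\gamma_r+\dots+\gamma_s .$$

Let $M$ be the largest value of $\gamma_r+\dots+\gamma_s$ over unresolved sets, and let $\theta=M/\tau$.

Roughly, a group of eigenvalues is unresolved if it is narrower than the spread which sampling induces in it. Singletons are always unresolved.

**Theorem 1** (ceiling on the improvement). *For all $n$, $p$ and $\Sigma$, we have $P^{or}\le C\theta$.*

The bound extends to estimators which change the eigenvectors.

**Corollary 1** (lower bound for all estimators). *Every estimator, even one that knows $\gamma_1,\dots,\gamma_p$, satisfies*

$$\sup_{U\in O(p)}\mathbb E_{U\Sigma U^\top}\|\hat\Sigma-U\Sigma U^\top\|^2\ge(1-C\theta)R_0 .$$

For example, take $p=n$ and $\gamma_j=1/j$. A set with $s\le4r$ has bounded mass. An unresolved set with $s>4r$ satisfies $n/(4r)\le1+\log(n/r)$, so $n/r$ is bounded, and so is its mass. Hence $\theta=O(1/\log n)$. No eigenvalue shrinkage removes a fixed fraction of the risk, although $p=n$.

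## 4 Covariance structures on which oc-shrinkage fails

Fix $N\ge2$, positive weights $\pi_1,\dots,\pi_N$ with sum one, and $k\in(1/2,1)$. Let $p=n\to\infty$ and

$$m_j=\big\lceil n^{1-(2k-1)3^{1-j}}\big\rceil\quad(j<N),\qquad m_N=n-\sum_{j<N}m_j .$$

In the *level model*, $\Sigma$ has the eigenvalue $g_j=\pi_jn/m_j$ with multiplicity $m_j$. Level $j$ thus carries the share $\pi_j$ of the trace $\tau=n$. By the Schur–Horn theorem, we may take $\Sigma$ to be a correlation matrix.

The model satisfies A1′, A2′, A3′, A5 and A6 of [1], because $p=n$ and the data are Gaussian with unit variances. It satisfies A4 with exponent $k$, because its normalized dispersion is $\sum_j\pi_jg_j-1=\Theta(p^{2k-1})$. It lies outside the single-spike assumption A4′ used for Theorem 5 of [1].

**Theorem 2** (limits of oc-shrinkage and of few blocks). *In the level model:*

*(a) $\theta\to\max_j\pi_j$ and $P^{or}\to\sum_j\pi_j^2$. For each $j$, a block shrinkage estimator has $\mathrm{PRIAL}\to\pi_j^2$.*

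*(b) If $r$, $\lambda\ge0$ and $\mu\in\mathbb R$ are chosen optimally with knowledge of both $\Sigma$ and the data, oc-shrinkage has $\mathrm{PRIAL}\to\pi_N^2$.*

*(c) Fix $K$. Suppose an estimator applies arbitrary affine maps to at most $K$ disjoint blocks of consecutive sample eigenvalues and keeps the others. Then $\limsup\mathrm{PRIAL}\le3K\max_j\pi_j^2$, even if the blocks and maps depend on $\Sigma$ and the data.*

With $N=2$ and $\pi_2=\varepsilon$, oc-shrinkage removes at most a fraction $\varepsilon^2$ of the risk in the limit, while block shrinkage removes $(1-\varepsilon)^2$. No rule for selecting $r$ avoids this. The removable error lies among the large eigenvalues, and oc-shrinkage cannot contract them without also moving the bulk.

## 5 Automatic block shrinkage

**The square law.** A single freely placed block helps whenever anything does.

**Theorem 3** (square law). *For all $n$, $p$ and $\Sigma$ there are parameters $I,\lambda,\mu$, depending only on $n$ and the eigenvalues of $\Sigma$, for which block shrinkage satisfies*

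$$\mathrm{PRIAL}\ \ge\ c\,\theta^2\ \ge\ c'\,(P^{or})^2 .$$

The exponent is sharp. With $\pi_j=1/N$ in Theorem 2, the oracle achieves $1/N$, while $K$ blocks achieve at most $3K/N^2$. Recovering half of the oracle's improvement then takes at least $N/6$ blocks.

Theorems 1 and 3 also give $c\theta^2\le P^{or}\le C\theta$. Equal weights attain the upper order. One weight $\theta$ together with many tiny weights attains the lower order.

Block shrinkage has the same risk at every $U\Sigma U^\top$, so Corollary 1 yields a criterion. *Along any sequence $(n,p,\Sigma)$, the ratio of the minimax risk over $\{U\Sigma U^\top\}$ to the risk of $S$ tends to one if and only if $\theta\to0$.*

**Automatic model selection.** We select the block by sample splitting, which has been used for nonlinear shrinkage in [11, 12]. Let $n$ be even, and let $S',S''$ be the sample covariances of the two halves. Among the block shrinkage estimators built from $S'$, let $\tilde S$ be closest to $S''$ in Frobenius norm. Put $\hat\Sigma^{auto}=(\tilde S+S'')/2$. Finding $\tilde S$ takes at most $n^2$ constrained least squares fits with two parameters each.

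**Theorem 4** (automatic block shrinkage). *For all even $n$ and all $p$ and $\Sigma$,*

$$\mathrm{PRIAL}(\hat\Sigma^{auto})\ge c\,\theta^2-C(\gamma_1/\tau)^2\log n .$$

Under A4 and A5 of [1], $\gamma_1/\tau=O(p^{\max(k,1/2)-1})$. The remainder therefore vanishes when $k<1$ and $n\asymp p$.

## 6 Discussion

The dispersion of the eigenvalues decides whether global linear shrinkage helps. For Gaussian data, the unresolved share $\theta$ decides whether any eigenvalue shrinkage helps. Oc-shrinkage can miss nearly all of the available improvement because its block must reach the bottom of the spectrum. A freely placed block guarantees a constant times the square of the oracle's improvement, and no fixed number of blocks guarantees a higher order.

The proofs use Gaussianity, and we have not optimized the constants. The results concern Frobenius loss and make no claim about portfolio risk or classification accuracy.

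## References

[1] D. Bartz and K.-R. Müller. Generalizing analytic shrinkage for arbitrary covariance structures. *NIPS*, 2013.

[2] O. Ledoit and M. Wolf. A well-conditioned estimator for large-dimensional covariance matrices. *J. Multivariate Anal.* 88, 2004.

[3] O. Ledoit and S. Péché. Eigenvectors of some large sample covariance matrix ensembles. *Probab. Theory Relat. Fields* 151, 2011.

[4] O. Ledoit and M. Wolf. Nonlinear shrinkage estimation of large-dimensional covariance matrices. *Ann. Statist.* 40, 2012.

[5] D. Donoho, M. Gavish and I. Johnstone. Optimal shrinkage of eigenvalues in the spiked covariance model. *Ann. Statist.* 46, 2018.

[6] D. Donoho and M. Feldman. Optimal eigenvalue shrinkage in the semicircle limit. arXiv:2210.04488.

[7] M. Wahl. Van Trees inequality, group equivariance, and estimation of principal subspaces. arXiv:2107.08723.

[8] F. Benaych-Georges. A short proof of Ledoit-Péché's RIE formula for covariance matrices. arXiv:2201.05690.

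[9] P. Bellec and C.-H. Zhang. Second order Stein: SURE for SURE and other applications in high-dimensional inference. arXiv:1811.04121.

[10] J. Silverstein. Strong convergence of the empirical distribution of eigenvalues of large dimensional random matrices. *J. Multivariate Anal.* 55, 1995.

[11] C. Lam. Nonparametric eigenvalue-regularized precision or covariance matrix estimator. *Ann. Statist.* 44, 2016.

[12] D. Bartz. Cross-validation based nonlinear shrinkage. arXiv:1611.00798.

[13] V. Koltchinskii and K. Lounici. Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli* 23, 2017.

[14] K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces* I, 2001.

---

# Supplemental Material: Proofs

## A.1 Preliminaries

We use three standard facts. In the first two, $Z$ is a standard Gaussian vector, and the functions are smooth, possibly complex valued, with derivatives of polynomial growth.

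* **Poincaré inequality.** $\mathbb E|F-\mathbb EF|^2\le\mathbb E|\nabla F|^2$.
* **Stein's formulas** [9, (1.1) and (2.6)]. The variable $Z^\top f-\operatorname{div}f$ has mean zero, and its second absolute moment is at most $\mathbb E|f|^2+\mathbb E\|\nabla f\|^2$.
* **Operator norm bound** [13]. Suppose $\|\Sigma_0\|_{op}\le1$, $\operatorname{tr}\Sigma_0\le t$ and $t\ge1$. The sample covariance $S_0$ of $n$ draws from $N(0,\Sigma_0)$ satisfies $\|S_0-\Sigma_0\|_{op}\le C_0(\sqrt{t/n}+t/n)$ with probability at least $1-e^{-t}$.

Fix a universal $L\ge100$ with $C_0(\sqrt{6/L}+6/L)\le1/2$. Constants may depend on $L$. We take $\Sigma$ diagonal and write $S=XX^\top$ with $X=\Sigma^{1/2}Z/\sqrt n$, where $Z$ is a $p\times n$ standard Gaussian matrix. Put $s_i=\sqrt{l_i}$.

**Normalization.** In A.1, A.2 and A.4 we scale $\Sigma$ so that $M=n$, and hence $\theta=n/\tau$. Every interval $J$ of length one then satisfies $\sum_{\sigma_j\in J}\gamma_j\le n$, since otherwise these indices would form an unresolved set of mass above $M$. In particular,

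$$\gamma_1\le n,\qquad n\le\tau\le2n^{3/2}.$$

For $s\ge0$ and $\operatorname{Im}\xi\ge L$, define

$$k_\xi(s)=\frac{s^2+|\xi|^2}{|s^2-\xi^2|^2}=\frac12\Big(\frac1{|s-\xi|^2}+\frac1{|s+\xi|^2}\Big).$$

Then $|s^2-\xi^2|^{-1}\le k_\xi(s)\le L^{-2}$, and so $|s^2-\xi^2|\ge L\max(s,|\xi|)$. Summing over unit intervals gives

$$\frac1n\sum_j\gamma_jk_\xi(\sigma_j)\le2\sum_{m\ge0}\frac1{m^2+L^2}\le\frac6L. \tag{3}$$

For the rest of A.1, let $n\ge L^2$. By (3) with $\xi=iL$, the operator norm bound applies to $\Sigma_0=\Sigma(\Sigma+L^2)^{-1}$ with $t=6n/L$. So there is an event $\Omega$ with $\mathbb P(\Omega^c)\le e^{-6n/L}$ on which

$$\tfrac12(\Sigma+L^2)\preceq S+L^2\preceq\tfrac32(\Sigma+L^2).$$

On $\Omega$ we therefore have $\Sigma\preceq2(S+L^2)$ and $s_1\le2\sqrt n$.

**Resolvent notation.** For real $x$, put $\zeta=x+iL$, $z=\zeta^2$, $R=(S-z)^{-1}$ and

$$a=\tfrac1n\operatorname{tr}\Sigma R,\quad b=\tfrac1n\operatorname{tr}SR,\quad A=\tfrac1n\sum_id_ik_\zeta(s_i),\quad B=\tfrac1n\sum_il_ik_\zeta(s_i),\quad V=A+B.$$

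Then $\operatorname{Im}(\zeta a)=LA$ and $\operatorname{Im}(\zeta b)=LB$. A bar denotes expectation and a superscript star denotes complex conjugation. With $F=R\Sigma^{1/2}$ and $G=X^\top R$,

$$|z|\|F\|^2+\|X^\top R\Sigma^{1/2}\|^2=nA,\qquad |z|\|G\|^2+\|X^\top RX\|^2=nB. \tag{4}$$

Let $\partial_{jt}=\partial/\partial Z_{jt}$, and let $X_t$ be the $t$-th column of $X$. Direct differentiation gives

$$\partial_{jt}R=-\frac{\sigma_j}{\sqrt n}R(e_jX_t^\top+X_te_j^\top)R,\qquad \sum_t\partial_{jt}G_{tm}=\frac{\sigma_j}{\sqrt n}\big(n(1-b)R-SR^2\big)_{jm}. \tag{5}$$

For deterministic diagonal $D$, the gradient of $n^{-1}\operatorname{tr}D\Sigma R$ is $-2n^{-3/2}\Sigma^{1/2}RD\Sigma RX$. The gradient of $b=(p+z\operatorname{tr}R)/n$ is $-2zn^{-3/2}\Sigma^{1/2}R^2X$. Using (4), $\gamma_1\le n$ and $\|R\|_{op}\le1/(L|\zeta|)$, we get

$$\big|\nabla\tfrac1n\operatorname{tr}D\Sigma R\big|\le\frac{2\|D\|_{op}\sqrt A}{L|\zeta|},\qquad|\nabla b|\le\frac{2|\zeta|\sqrt A}{nL}. \tag{6}$$

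The next lemma is a finite-sample form of the Marchenko–Pastur equation [10] and of the Ledoit–Péché relation [3]. Its derivation from Stein's formula follows [8]. What we add is error control at a resolution set by $M$, uniformly over spectra.

**Lemma 1.** *Let $0\le x\le3\sqrt n$. Put $q=1-\bar b$, $\omega=\zeta/q$, $w=z/q$ and $\varphi=n^{-1}\sum_j\gamma_j/(\gamma_j-w)$. Then*

$$|\bar b|\le0.1,\qquad L\le\operatorname{Im}\omega\le3L,\qquad\bar A\le1,\qquad\bar B\le3,$$

*and*

$$\bar b=q\bar a-\epsilon_1,\qquad q\bar a=\varphi+\epsilon_2,\qquad|\epsilon_1|\le2/n,\quad|\epsilon_2|\le2\sigma_1/n. \tag{7}$$

*Proof.* We have $1-b=-zn^{-1}\operatorname{tr}(X^\top X-z)^{-1}$. Hence $g=-q/\zeta$ equals $\int(s-\zeta)^{-1}d\rho(s)$ for a symmetric probability measure $\rho$. So $g\ne0$, and Jensen's inequality gives $\operatorname{Im}g\ge L|g|^2$. Thus $\omega=-1/g$ has $\operatorname{Im}\omega\ge L$.

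Let $\xi$ be the square root of $w=\zeta\omega$ in the upper half plane. Concavity of the sine on $[0,\pi]$ gives $\operatorname{Im}\xi\ge\sqrt{\operatorname{Im}\zeta\operatorname{Im}\omega}\ge L$. So (3) applies to $\xi$, and $|\varphi|\le6/L$.

Stein's formula and (5) give

$$I+z\bar R=\mathbb E[SR]=q\Sigma\bar R-\Delta,\qquad\Delta=\mathbb E[(b-\bar b)\Sigma R]+\tfrac1n\mathbb E[\Sigma SR^2].$$

For diagonal $D$, (4) gives $|\operatorname{tr}D\Sigma SR^2|\le\|D\|_{op}nA$. Together with (6), Cauchy–Schwarz and Poincaré's inequality, this yields

$$\tfrac1n|\operatorname{tr}D\Delta|\le(1+4/L^2)\|D\|_{op}\bar A/n\le2\|D\|_{op}\bar A/n .$$

The trace of $\mathbb E[SR]=q\Sigma\bar R-\Delta$ is the first identity in (7), with $|\epsilon_1|\le2\bar A/n$. For the second, multiply $q(\Sigma-w)\bar R=I+\Delta$ by $D=\Sigma(\Sigma-w)^{-1}$ and take the trace. Since $\|D\|_{op}\le\sigma_1/L$, we get $|\epsilon_2|\le2\sigma_1\bar A/(nL)$.

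The trivial bound $\bar A\le\tau/(nL^2)\le2\sqrt n/L^2$ now gives $|\bar b|\le7/L\le0.1$. As $|\zeta|\le4\sqrt n$, it follows that $|\omega|\le5\sqrt n$, and so $|\omega\epsilon_1|,|\omega\epsilon_2|\le\bar A$. From $\omega-\zeta=\omega\bar b=\zeta\bar a-\omega\epsilon_1$ we obtain $\operatorname{Im}\omega\le L(1+2\bar A)$. Next, $|\omega|^2\le2|w|$ and (3) give

$$\operatorname{Im}(\omega\varphi)=\frac1n\sum_j\gamma_j\frac{\gamma_j\operatorname{Im}\omega+L|\omega|^2}{|\gamma_j-w|^2}\le\frac{12\operatorname{Im}\omega}L\le12+24\bar A .$$

Since $\zeta\bar a=\omega(\varphi+\epsilon_2)$, we conclude that $L\bar A\le12+25\bar A$. Thus $\bar A\le1$, which gives the bounds on $\operatorname{Im}\omega$, $\epsilon_1$ and $\epsilon_2$. Finally, $\zeta\bar b=\zeta(\omega-\zeta)/\omega$ gives

$$L\bar B=|q|^2\operatorname{Im}(\omega-\zeta)+L|\bar b|^2\le3L.\qquad\square$$

**Lemma 2.** *Put $\Phi(x)=\bar V+|\zeta\bar a|^2+|\zeta\bar b|^2$.*

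*(i) We have $\bar V\le C$ for all real $x$, and $\int_{\mathbb R}\Phi\,dx\le C\tau/n$.*

*(ii) For $0\le x\le3\sqrt n$, we have $\mathbb EV^m\le C\bar V$ for $m=2,3,4$, and $\mathbb E[V(|\zeta a|^2+|\zeta b|^2)]\le C\Phi$.*

*Proof.* (i) $V$ is even in $x$, so Lemma 1 covers $|x|\le3\sqrt n$. For larger $|x|$, we have $V\le(\tau+\operatorname{tr}S)/n^2$ on $\Omega$, and $V\le(\tau+\operatorname{tr}S)/n$ always. Since $\mathbb E(\operatorname{tr}S)^4\le105\tau^4$ and $\tau\le2n^{3/2}$, this gives $\bar V\le C$.

Integrating the kernel gives $\int\bar V\,dx=2\pi\tau/(nL)$. Both $\zeta\bar a$ and $\zeta\bar b$ are Stieltjes transforms of finite positive measures, evaluated at $x+iL$. By Plancherel's theorem, the real and imaginary parts of each have equal $L^2$ norms. Hence

$$\int(|\zeta\bar a|^2+|\zeta\bar b|^2)\,dx=2L^2\int(\bar A^2+\bar B^2)\,dx\le C\int\bar V\,dx .$$

(ii) By (6), the gradients of $\zeta a$, $\zeta b$ and $V$ have norm at most $C\sqrt V$. Poincaré's inequality for $V$ gives $\mathbb EV^2\le C\bar V$. For $V^2$ it gives

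$$\mathbb EV^4\le(\mathbb EV^2)^2+C\,\mathbb EV^3\le C\bar V+C(\bar V\,\mathbb EV^4)^{1/2}.$$

So $\mathbb EV^4\le C\bar V$, and then $\mathbb EV^3\le C\bar V$.

Let $Y$ be $\zeta(a-\bar a)$ or $\zeta(b-\bar b)$. The same two steps give $\mathbb E|Y|^2\le C\bar V$ and $\mathbb E|Y|^4\le C\bar V+C(\bar V\,\mathbb E|Y|^4)^{1/2}$. Hence $\mathbb E|Y|^4\le C\bar V$ and $\mathbb E[V|Y|^2]\le C\bar V$, which proves the last claim. $\square$

## A.2 Proof of Theorem 1 and Corollary 1

Since $P^{or}\le1$ and $\theta\ge1/(2\sqrt n)$, we may assume $n\ge L^2$. It suffices to show $\mathbb E|h|^2\le C\tau$.

**A Stein residual.** We have $RSR=n^{-1/2}FZG$. Its $(\alpha,\beta)$ entry is the product of $Z$ with the vector field $(n^{-1/2}F_{\alpha j}G_{t\beta})_{j,t}$. By (5), the matrix of divergences of these fields is

$$(1-b)R\Sigma R-aRSR-\tfrac2nR\Sigma SR^2 .$$

The second-order Stein formula, applied entrywise to

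$$W=(1+a)RSR-(1-b)R\Sigma R+\tfrac2nR\Sigma SR^2,$$

therefore gives

$$\mathbb E\|W\|^2\le\tfrac1n\mathbb E\big[\|F\|^2\|G\|^2+2\|\nabla F\|^2\|G\|^2+2\|F\|^2\|\nabla G\|^2\big].$$

From (5),

$$\|\nabla F\|^2\le\tfrac2n\big(\|F\|^2\|X^\top R\Sigma^{1/2}\|^2+\|G\|^2\|\Sigma^{1/2}R\Sigma^{1/2}\|^2\big),$$

$$\|\nabla G\|^2\le3\|F\|^2+\tfrac3n\big(\|G\|^2\|X^\top R\Sigma^{1/2}\|^2+\|F\|^2\|X^\top RX\|^2\big).$$

All norms on the right are bounded by (4), except $\|\Sigma^{1/2}R\Sigma^{1/2}\|^2=\operatorname{tr}(\Sigma R\Sigma R^*)$. On $\Omega$ this is at most $2\operatorname{tr}((S+L^2)R\Sigma R^*)\le2nA$. It is always at most $\gamma_1\|F\|^2\le n^2V$. Lemma 2 and Hölder's inequality now give, for $0\le x\le3\sqrt n$,

$$|z|^2\mathbb E\|W\|^2\le Cn\,\mathbb E[V^2+V^3]+Cn^2\,\mathbb E[V^31_{\Omega^c}]\le Cn\bar V+Cn^2e^{-cn}. \tag{8}$$

**Localization.** Evaluating $u_i^\top Wu_i$ gives the exact identity

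$$h_i=(l_i-z)^2u_i^\top Wu_i-al_i-bd_i-\frac{2d_il_i}{n(l_i-z)} .$$

Work on $\Omega$, and consider the indices with $x-1\le s_i\le x$. They satisfy

$$l_i\le|z|\le16n,\qquad d_i\le2(l_i+L^2)\le2|z|,\qquad L|\zeta|\le|l_i-z|\le C|\zeta| .$$

Hence $h_i^2\le C\big(|z|^2|u_i^\top Wu_i|^2+|\zeta a|^2l_i+|\zeta b|^2d_i+d_i\big)$. They also satisfy $k_\zeta(s_i)\ge c$, so the sum of $l_i+d_i$ over them is at most $CnV$. By (8) and Lemma 2(ii),

$$\mathbb E\Big[1_\Omega\sum_{i:\,x-1\le s_i\le x}h_i^2\Big]\le Cn\Phi(x)+Cn^2e^{-cn}.$$

Integrate over $x\in[0,3\sqrt n]$. On $\Omega$, each index is counted on an interval of length one, so Lemma 2(i) gives $\mathbb E[1_\Omega|h|^2]\le C\tau$. Finally, $|h|\le\tau+\operatorname{tr}S$ gives $\mathbb E[1_{\Omega^c}|h|^2]\le C\tau^2e^{-cn}\le C$. This proves Theorem 1.

**The corollary.** Give $U$ the Haar prior. The posterior law of $U\Sigma U^\top$ is invariant under conjugation by each reflection $I-2u_iu_i^\top$, since these commute with $S$. The posterior mean is therefore diagonal in the basis $(u_i)$. By (1) and Theorem 1, the Bayes risk is at least $(1-C\theta)R_0$. $\square$

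## A.3 Proof of Theorem 2

In this section constants may depend on $N$, $k$ and the weights. Put $g_{N+1}=0$. By construction,

$$m_1\to\infty,\qquad m_{j-1}=o(m_j),\qquad g_{j+1}^2=o(g_j),\qquad R_0\sim n,$$

and $g_j\to\infty$ for $j<N$. Let $J_j$ be the index set of level $j$, and let $\ell_j$ be the mean of $l_i$ over $J_j$. Define $v^{(j)}_i=(l_i-\ell_j)1\{i\in J_j\}$.

**Lemma 3.** *Outside an event of probability $O(e^{-n^c})$, we have $|l_i-g_j|\le C\sqrt{g_j}$ for all $j$ and $i\in J_j$. Moreover,*

$$|v^{(j)}|^2=\pi_j^2n+o_P(n),\qquad m_j(\ell_j-g_j)^2=o_P(n),\qquad\Big|h-\sum_jv^{(j)}\Big|^2=o_P(n).$$

*Proof.* Fix $j$. The subscripts $j,<,\le,>,\ge$ select the rows of the corresponding levels. Let $m=m_1+\dots+m_{j-1}$.

For $r\le n$, the singular values of an $r\times n$ standard Gaussian matrix lie in $\sqrt n\pm2\sqrt r$ with probability at least $1-2e^{-r/2}$ [14]. We work on the event that this holds for all the matrices $Z_j$ and $Z_\le$. In particular, $\|Z\|_{op}\le3\sqrt n$.

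*Eigenvalues.* For $i\in J_j$, interlacing gives

$$g_j\lambda_{\min}(Z_\le Z_\le^\top/n)\le l_i\le\|X_j\|_{op}^2+9g_{j+1}.$$

Since $g_j\sqrt{m_j/n}\le\sqrt{g_j}$, the first claim follows.

Let $\tilde l_1\ge\dots\ge\tilde l_{m_j}$ be the eigenvalues of $X_jX_j^\top$. They too lie within $C\sqrt{g_j}$ of $g_j$. Weyl's inequalities for $X^\top X=X_<^\top X_<+X_j^\top X_j+X_>^\top X_>$ give $l_{m+i}\le\tilde l_i+9g_{j+1}$. They also give $l_{m+i}\ge\tilde l_{m+i}$ when $m+i\le m_j$. Telescoping,

$$\sum_{i\le m_j}|l_{m+i}-\tilde l_i|\le9m_jg_{j+1}+Cm\sqrt{g_j}=o(m_j\sqrt{g_j}).$$

Each term is $O(\sqrt{g_j})$, so the sum of squares is $o(n)$.

The variable $\|Z_jZ_j^\top/n-I\|^2$ has mean $m_j(m_j+1)/n$ and, by Poincaré's inequality, variance $O(m_j^2/n^2)$. Hence $\sum_i(\tilde l_i-g_j)^2=\pi_j^2n+o_P(n)$. The mean of the $\tilde l_i$ is $g_j(1+O_P((m_jn)^{-1/2}))$. This proves the first two displayed claims.

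*Eigenvectors.* It remains to show $\sum_{i\in J_j}(d_i-g_j)^2=o(n)$. For $i\in J_j$, put $y_i=\Sigma_<^{1/2}u_{i,<}$. Then

$$-g_j|u_{i,>}|^2\le d_i-g_j\le|y_i|^2 .$$

From $l_iu_{i,>}=X_>X^\top u_i$ we get $g_j|u_{i,>}|^2\le Cg_{j+1}$. For $j>1$, the upper rows of $Su_i=l_iu_i$ read

$$\big(Z_<Z_<^\top/n-l_i\Sigma_<^{-1}\big)y_i=-Hu_{i,\ge},\qquad H=Z_<X_\ge^\top/\sqrt n .$$

The matrix on the left is $I+o(1)$ in operator norm. The matrix $H$ has rank at most $m$, and $\|H\|_{op}^2\le81g_j$. So $\sum_{i\in J_j}|y_i|^4\le C\|H\|_{op}^2\|H\|^2\le Cmg_j^2$. Altogether,

$$\sum_{i\in J_j}(d_i-g_j)^2\le Cm_jg_{j+1}^2+Cmg_j^2=o(n).\qquad\square$$

By Gaussian hypercontractivity, $\|S-\Sigma\|^2/n$ is bounded in $L^2$. Optimized gains lie in $[0,\|S-\Sigma\|^2]$, so bounds in probability on them carry over to the PRIAL. By (1), the gain of $f\neq0$ is at most $(\langle f,h\rangle_+/|f|)^2$. The estimates below are uniform in $f$.

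**Part (a).** An unresolved set has $\sigma_r-\sigma_s\le\sqrt{\tau/n}=1$, so for large $n$ it lies within one level. This gives the limit of $\theta$. Lemma 3 gives the limit of $P^{or}$.

For the block estimator, take $\lambda=1$, $\mu=g_j$ and $I=[g_j-C\sqrt{g_j},\,g_j+C\sqrt{g_j}]$. By Lemma 3, its gain is $\pi_j^2n+o_P(n)$. Also $|f|^2\le Cn$ on the event of Lemma 3, and $|f|^2\le Cn^2$ always. The gain divided by $n$ is therefore uniformly integrable.

**Part (b).** We claim that $\langle f,v^{(j)}\rangle\le o_P(\sqrt n)|f|$ for each $j<N$. Put $J=\{i\in J_j:i>r\}$. We may assume that $J$ is nonempty, so the shrunken block contains $J_N$. With $f_0=\lambda\ell_j-\mu$,

$$\langle f,v^{(j)}\rangle=f_0\sum_{i\in J}v_i^{(j)}+\lambda\sum_{i\in J}(v_i^{(j)})^2 .$$

The entries of $v^{(j)}$ decrease on $J_j$ and sum to zero. So the first term is nonpositive if $f_0\ge0$. If $f_0<0$, then $f_i\le f_0$ on $J_N$, which gives $|f_0|\le|f|/\sqrt{m_N}$. The first term is then at most $\sqrt{m_j/m_N}\,|v^{(j)}||f|$.

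For the second term, pair the indices in $J$ with distinct indices in $J_N$. Within each pair, the values of $f$ differ by at least $\lambda g_j/2$, so $|f|\ge c\lambda g_j\sqrt{|J|}$. Also $\sum_{J}(v_i^{(j)})^2\le C\sqrt{|J|g_j}\,|v^{(j)}|$. The second term is thus at most $Cg_j^{-1/2}|v^{(j)}||f|$, and the claim follows.

Hence $\langle f,h\rangle\le(\pi_N+o_P(1))\sqrt n\,|f|$, and the gain is at most $\pi_N^2n+o_P(n)$. The choice $f=v^{(N)}$ attains this.

**Part (c).** Gains add over disjoint blocks, so consider $f_i=\alpha+\beta l_i$ on one block. If the block contains at most one full level, it meets at most three levels. Cauchy–Schwarz then gives

$$\Big\langle f,\sum_jv^{(j)}\Big\rangle\le\sqrt3\,\max_j|v^{(j)}|\,|f| .$$

Suppose instead that it contains two full levels $j<j'$. Pairing as above gives $|f|^2\ge c\beta^2m_jg_j^2$, so $|\beta|=o(|f|/\sqrt n)$. Each full level $t$ then contributes $\langle f,v^{(t)}\rangle=\beta|v^{(t)}|^2=o_P(\sqrt n)|f|$. At most two further levels are met.

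In both cases the block gains at most $3n\max_j\pi_j^2+o_P(n)$. $\square$

## A.4 Proof of Theorem 3

The second inequality is Theorem 1. For the first, normalize $M=n$. Since $R_0\le2\tau^2/n$, it suffices to find a block estimator with expected gain at least $cn$. Let $\delta\le L^{-2}$ be a universal constant, small enough for Cases 2 and 3 below.

**Case 1: $1+\gamma_1>\delta n$.** Take $f_i=(l_i-\gamma_1)_+$, which has the form (2). Since $d_i\le\gamma_1$, the gain is at least $(l_1-\gamma_1)_+^2$.

If $\gamma_1\ge1/2$, then $\gamma_1>\delta n/3$. As $l_1\ge S_{11}\sim\gamma_1\chi_n^2/n$, the expected gain is at least $c\gamma_1^2/n\ge c\delta^2n/9$.

If $\gamma_1<1/2$, then $n<2/\delta$. As $l_1\ge\operatorname{tr}S/n$ and $\tau\ge n$, Jensen's inequality gives an expected gain of at least $1/4\ge\delta n/8$.

**Reduction to a mixture of blocks.** From now on $1+\gamma_1\le\delta n$, so $n\ge L^2$. Lemma 2(i) gives

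$$\mathbb E\sum_{s_i\in J}l_i\le Cn\quad\text{for every interval $J$ of length one.} \tag{9}$$

Since $\mathbb E\sum_ih_i=0$, the first identity in (7) gives

$$\Gamma:=\mathbb E\sum_i\frac{h_il_i}{l_i-z}=nz(\bar b-\bar a)=-nz(\bar a\bar b+\epsilon_1). \tag{10}$$

We will find $\kappa\ge1$, $\nu\ge0$ and intervals $I_\rho$, $\rho\ge L$, such that $\psi_\rho(l)=(l-\nu)1\{l\in I_\rho\}$ satisfies

$$\mathbb E\sum_i\psi_\rho(l_i)^2\le C_1\kappa^2n\rho^3,\qquad\int_L^\infty\mathbb E\sum_ih_i\psi_\rho(l_i)\,\frac{2\,d\rho}{\rho^3}\ge c_1\kappa n. \tag{11}$$

This suffices. Indeed, $\int_L^\infty2\rho^{-3/2}d\rho<1$, so some $\rho$ has $\mathbb E\sum_ih_i\psi_\rho(l_i)\ge c_1\kappa n\rho^{3/2}$. Put $c_2=\min(1,c_1/C_1)$ and

$$I=I_\rho,\qquad\lambda=\frac{c_2}{\kappa\rho^{3/2}},\qquad\mu=\lambda\nu .$$

By (1), the expected gain is at least $2c_1c_2n-C_1c_2^2n\ge c_1c_2n$.

Fix an unresolved set $\mathcal B$ of mass $n$, and let $\sigma$ be the largest $\sigma_j$ in it. Then $\sigma-1\le\sigma_j\le\sigma$ on $\mathcal B$.

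**Case 2: $\sigma\le4L$.** Take $x=0$, so that $z=-L^2$ and $-2L^2\le w<0$. All terms of $\varphi$ are positive, and those in $\mathcal B$ give $\varphi\ge1/(18L^2)$. Also $|\epsilon_1|,|\epsilon_2|\le2\delta$. For small $\delta$, (7) gives $\bar a,\bar b\ge c$, and (10) gives $\Gamma\ge cn$.

Take $\kappa=1$, $\nu=0$ and $I_\rho=[0,\rho^2-L^2]$. Then $\int_L^\infty\psi_\rho(l)\,2\rho^{-3}d\rho=l/(l+L^2)$, which proves the second part of (11). The first part follows from (9).

**Case 3: $\sigma>4L$.** By Lemma 1, $|w-z|\le|z|/9$. So $\operatorname{Re}w<\sigma^2$ at $x=L$, and $\operatorname{Re}w>\sigma^2$ at $x=2\sigma\le2\sqrt n$. By continuity, choose $x\in[L,2\sigma]$ with $\operatorname{Re}w=\sigma^2$.

Then $|z|\ge0.9\sigma^2$, so $0.9\sigma\le x\le|\zeta|\le3\sigma$. Since $|\omega-\zeta|\le|\zeta|/9$, we have $0\le\operatorname{Re}\omega\le3\sigma$. Therefore

$$0.9L\sigma\le\operatorname{Im}w=x\operatorname{Im}\omega+L\operatorname{Re}\omega\le9L\sigma .$$

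On $\mathcal B$ we thus have $|\gamma_j-w|\le C\sigma$ and $\gamma_j\ge\sigma^2/2$. Keeping only these terms,

$$\operatorname{Im}\varphi=\frac{\operatorname{Im}w}n\sum_j\frac{\gamma_j}{|\gamma_j-w|^2}\ge\frac c\sigma,\qquad\operatorname{Im}(w\varphi)=\frac{\operatorname{Im}w}n\sum_j\frac{\gamma_j^2}{|\gamma_j-w|^2}\ge c\sigma .$$

By (7), $\bar b=\varphi+\epsilon_2-\epsilon_1$ and $z\bar a=w(\varphi+\epsilon_2)$. Here $|\epsilon_1|+|\epsilon_2|\le4\sigma_1/n\le4\delta/\sigma$ and $|w|\le10\sigma^2$. For small $\delta$ it follows that

$$\operatorname{Im}\bar b\ge c/\sigma,\qquad\operatorname{Im}(z\bar a)\ge c\sigma,\qquad|z\epsilon_1|\le18\delta. \tag{12}$$

Define

$$\kappa=\frac{|\bar b|}{\operatorname{Im}\bar b},\qquad\nu=\frac{\operatorname{Im}(z\bar b)}{\operatorname{Im}\bar b}.$$

We have $\nu\ge0$, because $\operatorname{Im}(zb)=n^{-1}\operatorname{Im}z\sum_il_i^2/|l_i-z|^2$. Direct computation gives

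$$|z-\nu|=\kappa\operatorname{Im}z,\qquad\operatorname{Im}\frac{-\bar b^{\,*}\,l}{l-z}=\operatorname{Im}\bar b\,\frac{(l-\nu)\,l}{|l-z|^2}.$$

Multiply (10) by $-\bar b^{\,*}$ and take imaginary parts. By (12), for small $\delta$,

$$\mathbb E\sum_ih_i\frac{(l_i-\nu)l_i}{|l_i-z|^2}\ge\kappa n\big(|\bar b|\operatorname{Im}(z\bar a)-|z\epsilon_1|\big)\ge c\kappa n .$$

Let $I_\rho=\{l:|l-z|^2\le\rho^2l\}$, which is an interval. Since $|l-z|^2\ge L^2l$,

$$\int_L^\infty1\{l\in I_\rho\}\frac{2\,d\rho}{\rho^3}=\frac l{|l-z|^2}.$$

This proves the second part of (11).

If $l=s^2\in I_\rho$, then $|s-\zeta||s+\zeta|\le\rho s$. Because $|s+\zeta|\ge\max(s,|\zeta|)$ and $|s-\zeta|\ge1$, this implies $|s-x|\le\rho$ and $|\zeta|\le\rho s$. Consequently,

$$|l-\nu|\le|l-z|+|z-\nu|\le\rho s+2L|\zeta|\kappa\le C\kappa\rho s .$$

Summing the squares with (9) over $|s_i-x|\le\rho$ proves the first part of (11). $\square$

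## A.5 Proof of Theorem 4

Let $\mathcal F$ be the set of differences between $S'$ and its block shrinkage estimators. It is a finite union of closed convex sets containing $0$. Since $S'$ has at most $n/2+1$ distinct eigenvalues, $\mathcal F$ lies in a union of at most $n^2$ subspaces of dimension at most two, all determined by $S'$.

The matrix $\hat F=S'-\tilde S$ maximizes $2\langle S'-S'',F\rangle-\|F\|^2$ over $F\in\mathcal F$. Call the maximum $Q$. Comparing $\hat F$ with $t\hat F$ as $t\uparrow1$ gives $Q\ge\|\hat F\|^2$.

Let $Y$ be the largest norm of the projection of $S''-\Sigma$ onto one of the subspaces. Since $\hat\Sigma^{auto}=S-\hat F/2$,

$$\|S-\Sigma\|^2-\|\hat\Sigma^{auto}-\Sigma\|^2=\frac Q4+\langle S''-\Sigma,\hat F\rangle\ge\frac Q4-Y\sqrt Q\ge\frac Q8-2Y^2 .$$

For a fixed symmetric $F$ with $\|F\|=1$, we have $\|\Sigma^{1/2}F\Sigma^{1/2}\|\le\gamma_1$. Bernstein's inequality for weighted chi-square sums gives

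$$\mathbb P\Big(|\langle S''-\Sigma,F\rangle|>C\gamma_1\big(\sqrt{t/n}+t/n\big)\Big)\le2e^{-t}.$$

Condition on $S'$ and take a union bound over orthonormal bases of the subspaces. This yields $\mathbb EY^2\le C\gamma_1^2\log n/n$.

Finally, let $F\in\mathcal F$ correspond to the parameters which Theorem 3 provides for sample size $n/2$. Halving $n$ cannot decrease $\theta$. As $S''$ is unbiased and independent of $F$,

$$\mathbb EQ\ge\mathbb E\big[2\langle S'-\Sigma,F\rangle-\|F\|^2\big]\ge c\,\theta^2\tau^2/n .$$

Dividing by $R_0\in[\tau^2/n,\,2\tau^2/n]$ completes the proof. $\square$
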